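# Sharp Exponents for Approximating the Capacity of Smooth Channels with Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the transition probabilities are needed, in the worst case, to approximate to within $\varepsilon$ the capacity of a memoryless channel with input alphabet $[0,1]^d$ and countable output alphabet. We assume a known bound $W(i|x)\le Bi^{-1/k}$ with $k\in(0,1)$, and Hölder smoothness of order $\beta$ in $x$, uniformly in $i$. Put $\theta=d/\beta$. For deterministic methods, and for all methods whose upper and lower bounds are always valid, the optimal number is $\Theta(\varepsilon^{-(k+\theta)/(1-k)})$. For randomized methods it is $\varepsilon^{-\max\{\theta/(1-k),\,2(k+\theta)/(2-k)\}}$ up to logarithmic factors, attained by a multilevel primal-dual scheme. The upper bounds allow an average cost constraint. For Lipschitz channels on an interval, the setting of Sutter, Sutter, Mohajerin Esfahani and Lygeros, the randomized exponent changes form at $k=1/2$.

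## I. Introduction

A memoryless channel with input alphabet $\mathcal X=[0,1]^d$ and output alphabet $\{1,2,\dots\}$ is specified by its transition probabilities $W(i|x)$. For a continuous cost function $s$ and a budget $S\ge\min s$, its capacity is
$$
C(W)=\sup\{I(p,W):\ \langle p,s\rangle\le S\},\tag{1}
$$
where $p$ ranges over probability measures on $\mathcal X$ and $I$ is the mutual information. The cube plays the role of a peak-power constraint. Since both alphabets are infinite, an algorithm can inspect only a finite part of the channel. We ask how large that part must be.

*Previous Work and Contributions.—* The Blahut–Arimoto algorithm [2, 3] solves (1) for finite alphabets, and methods for continuous inputs appear in [4, 5, 6]. Sutter, Sutter, Mohajerin Esfahani and Lygeros [1] obtained explicit error bounds for $d=1$. They assume that every $W(i|\cdot)$ is $L$-Lipschitz and that the channel has a polynomial tail of order $k\in(0,1)$:
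$$
R_k:=\sum_i\Big(\sup_xW(i|x)\Big)^k<\infty .
$$
Their method truncates the output to $M$ letters and smooths the dual program. For fixed $M$ it gives upper and lower bounds at distance $\varepsilon$ after $O(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ iterations.

However, $M$ must grow with the accuracy. If $\sup_xW(i|x)$ decays like $i^{-1/k}$, their estimates call for $M=\Omega(\varepsilon^{-k/(1-k)})$ and $\Omega(M^2/\varepsilon)$ iterations, each involving $M$ integrals over the input. They leave open what these integrals cost and which properties of the channel make them cheap.

We count every evaluation of $W(i|x)$, including those inside integrals, and find the optimal exponents. For Lipschitz channels on an interval with $W(i|x)\le Bi^{-1/k}$, the worst-case counts are as follows.

| | $k\le 1/2$ | $k\ge 1/2$ |
|---|---|---|
| Deterministic, or with always valid bounds | $\Theta(\varepsilon^{-(1+k)/(1-k)})$ | $\Theta(\varepsilon^{-(1+k)/(1-k)})$ |
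| Randomized | $\tilde\Theta(\varepsilon^{-(2+2k)/(2-k)})$ | $\tilde\Theta(\varepsilon^{-1/(1-k)})$ |

Thus no method has total cost $\varepsilon^{-1+o(1)}$ on such a class. Moreover, guaranteed bounds like those of [1] are polynomially more expensive than an estimate that is correct with high probability. At $k=3/4$, for example, the exponents are $7$ and $4$. Theorem 2.3 covers every dimension and every order of smoothness. For Lipschitz channels on an interval with $k\ge1/2$ and no cost constraint, our scheme is also optimal in arithmetic operations, up to logarithms.

We know of no earlier sharp bounds for (1) in this model. The negative results in [7] concern computability of optimal inputs, and those in [8, 9] concern gradient and matrix-vector oracles for other finite-dimensional problems. Two lines of work are closest to ours.

- Heinrich and Sindambiwe [10] found the complexity of parametric integration by a multilevel method; see also [11]. That problem is linear. Here the integrand depends on an unknown optimal output distribution.
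- Grigoriadis and Khachiyan [12], and Clarkson, Hazan and Woodruff [13], solve games and enclosing-ball problems given by an $N\times M$ matrix from $\tilde O(\varepsilon^{-2}(N+M))$ entries. For a discretized Lipschitz channel, a bound of that form would give only $\varepsilon^{-2-1/(1-k)}$.

We combine the multilevel decomposition of [10] with the sampled primal-dual iteration of [12, 13, 14], drawing levels at random as in [15]. The main work is to control the variance of the logarithmic terms and to track the output distribution within the optimal budget. The lower bounds use Bakhvalov's bump-function method (see [16]) and a planted row. Related planting arguments and zero-error lower bounds appear in [13].

*Structure.—* Section II states the main theorem and reduces (1) to a finite problem. Section III constructs the hard channels. Section IV gives the matching schemes, and Section V lists open questions. Technical proofs are collected in the appendix.

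*Notation.—* Logarithms are natural. We write $W_i=W(i|\cdot)$ and $\langle p,f\rangle=\int f\,\mathrm dp$. Relative entropy is $D(\cdot\|\cdot)$, and $\vee,\wedge$ denote maximum and minimum. Throughout, $\alpha=1/k>1$ and $\theta=d/\beta$. Implied constants depend only on the parameters $d,\beta,k,B,L$ below. A tilde hides powers of $\ln(1/\varepsilon)$.

## II. Smooth Channels with Polynomial Tails

### A. Main Result

Fix $k\in(0,1)$, $B\ge1$, $L>0$, and $\beta=r+\sigma$ with $r\in\mathbb N_0$ and $\sigma\in(0,1]$.

**Assumption 2.1.** For every output letter $i$:

(i) $W_i(x)\le w_i:=Bi^{-\alpha}$ for all $x\in\mathcal X$.

(ii) The partial derivatives of $W_i$ of orders $1,\dots,r$ are bounded by $L$. Those of order $r$ (the function itself if $r=0$) are $\sigma$-Hölder with constant $L$.

The Lipschitz condition of [1] is the case $d=\beta=1$. If $R_k\le B^k$ and the letters are numbered so that $\sup_xW_i(x)$ is nonincreasing, then (i) holds. Conversely, (i) implies $R_{k'}<\infty$ for every $k'>k$.

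**Definition 2.2** (Evaluation complexity). An algorithm knows $d,\beta,k,B,L,s,S$. It chooses pairs $(i,x)$ adaptively and receives $W(i|x)$. Its cost is the largest number of evaluations it makes on a channel satisfying Assumption 2.1, under any cost constraint. We consider the least cost of three guarantees, each required for every such channel.

- $\mathsf Q^{\rm det}(\varepsilon)$: the algorithm is deterministic and returns $\hat C$ with $|\hat C-C(W)|\le\varepsilon$.
- $\mathsf Q^{\rm cert}(\varepsilon)$: the algorithm may be randomized. It returns an interval that contains $C(W)$ with probability one, and has length at most $2\varepsilon$ with probability at least $2/3$.
- $\mathsf Q^{\rm ran}(\varepsilon)$: the algorithm returns $\hat C$ with $|\hat C-C(W)|\le\varepsilon$ with probability at least $2/3$.

Clearly $\mathsf Q^{\rm ran}\le\mathsf Q^{\rm cert}\le\mathsf Q^{\rm det}$.

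**Theorem 2.3.** *Under Assumption 2.1, put*
$$
\tau_{\rm det}=\frac{k+\theta}{1-k},\qquad 
\tau_{\rm ran}=\frac{\theta}{1-k}\vee\frac{2(k+\theta)}{2-k}.
$$
*As $\varepsilon\to0$:*

*(i) $\mathsf Q^{\rm det}(\varepsilon)$ and $\mathsf Q^{\rm cert}(\varepsilon)$ are both $\Theta(\varepsilon^{-\tau_{\rm det}})$.*

*(ii) $\mathsf Q^{\rm ran}(\varepsilon)$ is $\Omega(\varepsilon^{-\tau_{\rm ran}})$ and $O\big(\varepsilon^{-\tau_{\rm ran}}\ln^{2\tau_{\rm ran}+3}(1/\varepsilon)\big)$.*

*The lower bounds hold without a cost constraint. The algorithms also return a feasible input $\hat p$ with $I(\hat p,W)\ge C(W)-\varepsilon$, with probability at least $2/3$ in case (ii).*

*Proof.* Combine Propositions 3.3, 4.1 and 4.5. ∎

We always have $\tau_{\rm ran}<\tau_{\rm det}$. The first term of $\tau_{\rm ran}$ is the maximum exactly when $\theta\ge2(1-k)$. As $\beta\to\infty$, the two exponents decrease to $k/(1-k)$ and $2k/(2-k)$, so smoothness does not remove the cost of the tail.

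### B. Preliminaries

For bounded measurable $f\ge0$, and for $a\ge0$, $b>0$, define
$$
\operatorname{Ent}_p(f)=\langle p,f\ln f\rangle-\langle p,f\rangle\ln\langle p,f\rangle,\qquad 
\phi(a,b)=a\ln\frac ab-a+b\ge0 .
$$
The map $p\mapsto\operatorname{Ent}_p(f)$ is concave, and expanding both sides shows that
$$
\langle p,\phi(f,b)\rangle=\operatorname{Ent}_p(f)+\phi(\langle p,f\rangle,b).\tag{2}
$$
For an output distribution $q$ we have $D(W(\cdot|x)\|q)=\sum_i\phi(W_i(x),q_i)$. Taking $q_i=\langle p,W_i\rangle$ and integrating gives
$$
I(p,W)=\sum_i\operatorname{Ent}_p(W_i).\tag{3}
$$
We may therefore approximate each letter separately, without preserving normalization.

**Lemma 2.4.** *If $f,g:\mathcal X\to[0,w]$ and $\|f-g\|_\infty\le h\le w$, then*
$$
0\le\operatorname{Ent}_p(f)\le w/\mathrm e,\qquad 
|\operatorname{Ent}_p(f)-\operatorname{Ent}_p(g)|\le2h\big(2+\ln(w/h)\big).
$$

**Lemma 2.5.** *For every $i$ and $h\in(0,w_i]$ there is a function $U$, called an $h$-approximant of $W_i$, with*
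$$
W_i\le U\le W_i+2h,\qquad h\le U\le2w_i .
$$
*It is determined by the values of $W_i$ at $O(h^{-\theta})$ fixed points, and each value $U(x)$ requires only $O(1)$ of them. For $h=w_i$ one may take $U\equiv w_i$.*

Both lemmas are proved in Appendix A.1.

Now choose $M$, accuracies $h_i\le w_i$, and $h_i$-approximants $U_i$ for $i\le M$. Partition $\mathcal X$ into equal cubes on whose closures every $W_i$ varies by at most $h_{\min}=\min_ih_i$. Pick a minimizer of $s$ in each closed cube. This gives a set $X$ of $N=O(h_{\min}^{-d/(\beta\wedge1)})$ points and requires no evaluations. Let $P$ be the nonempty polytope of distributions on $X$ with $\langle p,s\rangle\le S$, and put
$$
J(p)=\sum_{i\le M}\operatorname{Ent}_p(U_i),\qquad J^\star=\max_{p\in P}J(p),
$$
$$
\mathcal E=6\sum_{i\le M}h_i\Big(2+\ln\frac{w_i}{h_i}\Big)+\frac1{\mathrm e}\sum_{i>M}w_i .
$$

**Lemma 2.6.** *We have $|I(p,W)-J(p)|\le\mathcal E$ for all $p\in P$, and $|C(W)-J^\star|\le\mathcal E$.*

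*Proof.* Use (3) and Lemma 2.4. Discarding letter $i$ costs at most $w_i/\mathrm e$. Replacing $W_i$ by $U_i$ costs at most $4h_i(2+\ln(w_i/h_i))$. This proves the first claim and $J^\star\le C(W)+\mathcal E$.

Given any feasible $p$ on $\mathcal X$, move the mass of each cube to its chosen point. The resulting $p'$ lies in $P$. For $i\le M$, the term $\operatorname{Ent}_p(W_i)$ changes by at most $2h_i(2+\ln(w_i/h_i))$. Hence $I(p,W)\le J(p')+\mathcal E$. ∎

## III. Lower Bounds

We encode a binary matrix in a channel whose capacity is proportional to the largest row weight.

Fix a $C^\infty$ function $\psi$ supported in $(0,1)^d$ with range $[-\frac12,\frac12]$. For a large integer $m$ and a small constant $c>0$, put
$$
\omega=(8m)^{-\alpha},\qquad u=\lfloor c\,\omega^{-1/\beta}\rfloor,\qquad n=u^d=\Theta(m^{\alpha\theta}).
$$
Divide $\mathcal X$ into $n$ cubes of side $1/u$ with lower corners $y_j$, and let $\psi_j(x)=\psi(u(x-y_j))$. For $z\in\{0,1\}^{n\times m}$ and $a=1,\dots,m$, define
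$$
W^z_{2a}=\omega\Big(1+\sum_jz_{ja}\psi_j\Big),\qquad 
W^z_{2a+1}=\omega\Big(1-\sum_jz_{ja}\psi_j\Big).
$$
Each letter $i>2m+1$ has constant probability $4^{-\alpha i}$. Letter $1$ receives the remaining mass, which depends on neither $x$ nor $z$. Thus **one evaluation of $W^z$ depends on at most one entry of $z$**. Let $|z_j|$ be the number of ones in row $j$.

**Lemma 3.1.** *For small $c$ and large $m$, every $W^z$ satisfies Assumption 2.1, has $R_k\le2$, and has strictly positive transition probabilities. Without a cost constraint,*
$$
C(W^z)=\kappa\,\omega\max_j|z_j|,\qquad \kappa=\tfrac32\ln\tfrac32+\tfrac12\ln\tfrac12>0 .
$$

*Proof.* See Appendix A.2. ∎

For $d=\beta=1$, these channels therefore meet all the assumptions of [1, Section III], with tail order $k$ itself.

**Lemma 3.2.** *Let $m$ be even and let $\nu$ be an integer with $\sqrt m\le\nu\le m/2$. A randomized algorithm that distinguishes $\max_j|z_j|=m/2$ from $\max_j|z_j|=m/2+\nu$ with probability at least $2/3$ reads at least $nm^2/(4000\nu^2)$ entries in the worst case.*

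*Proof.* See Appendix A.3. ∎

**Proposition 3.3.** *Even without a cost constraint, $\mathsf Q^{\rm cert}(\varepsilon)=\Omega(\varepsilon^{-\tau_{\rm det}})$ and $\mathsf Q^{\rm ran}(\varepsilon)=\Omega(\varepsilon^{-\tau_{\rm ran}})$.*

*Proof.* Take the largest even $m$ with $\kappa\omega m/2>2\varepsilon$. Then $m=\Theta(\varepsilon^{-k/(1-k)})$.

Consider an algorithm with the second guarantee of Definition 2.2. There are finitely many matrices $z$, so we can fix its random seed such that its interval is valid for all $z$ and has length at most $2\varepsilon$ for $z=0$. Suppose it makes fewer than $nm/2$ evaluations at $z=0$. Then some row has at least $m/2$ unread entries. Setting these to one leaves the output unchanged and raises the capacity from $0$ to more than $2\varepsilon$, a contradiction. Hence
$$
\mathsf Q^{\rm cert}(\varepsilon)\ge nm/2=\Theta(m^{1+\alpha\theta})=\Theta(\varepsilon^{-\tau_{\rm det}}).
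$$

An estimate with error $\varepsilon$ solves the problem in Lemma 3.2 whenever $\kappa\omega\nu>2\varepsilon$. The same $m$, with $\nu=m/2$, gives
$$
\mathsf Q^{\rm ran}(\varepsilon)=\Omega(n)=\Omega(\varepsilon^{-\theta/(1-k)}).
$$
Alternatively, take $m=\nu^2$ with $\nu$ the largest even integer for which $\kappa\omega\nu>2\varepsilon$. Then $m=\Theta(\varepsilon^{-2k/(2-k)})$, and
$$
\mathsf Q^{\rm ran}(\varepsilon)=\Omega(nm)=\Omega(\varepsilon^{-2(k+\theta)/(2-k)}).\qquad∎
$$

The first randomized bound is the cost of finding one exceptional input region. The second arises when that region is exceptional by so little that testing it requires a constant fraction of the letters.

## IV. Capacity Approximation Schemes

### A. Deterministic Scheme

**Proposition 4.1.** *Under Assumption 2.1, $O(\varepsilon^{-\tau_{\rm det}})$ evaluations at fixed points determine $\hat C$ and a feasible $\hat p$ with $|\hat C-C(W)|\le\varepsilon$ and $I(\hat p,W)\ge C(W)-\varepsilon$.*

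*Proof.* In Lemma 2.6 take $h_i=w_M$ for all $i\le M$. Since $\sum_{i\le M}\ln(M/i)\le M$, we get $\mathcal E=O(M^{1-\alpha})$. Choose $M=\Theta(\varepsilon^{-k/(1-k)})$ with $2\mathcal E\le\varepsilon$, and return $J^\star$ together with a maximizer of $J$. The number of evaluations is $O(Mw_M^{-\theta})=O(M^{1+\alpha\theta})$. ∎

### B. Randomized Scheme

Let $\delta>0$ be small, and put
$$
\Lambda=\ln(1/\delta),\qquad M=\lfloor\delta^{-1/(\alpha-1)}\rfloor,\qquad T=\lceil\Lambda/\delta^2\rceil,\qquad\eta=\delta/\Lambda^2 .
$$
For $i\le M$ we have $\delta/i\le w_i$. Define the levels $h_{i\ell}=2^{-\ell}w_i$ for $0\le\ell\le\ell_i$, where $\ell_i$ is the largest index with $h_{i\ell}\ge\delta/i$. Let $U_{i\ell}$ be an $h_{i\ell}$-approximant of $W_i$, with $U_{i0}\equiv w_i$. The evaluations behind these functions are made only when needed, and are then stored.

Every $U_{i\ell}$ takes values in $K_i=[\delta/i,2w_i]$, and the interval $\ln K_i$ has length $O(\Lambda)$. Moreover,
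$$
\|U_{i\ell}-U_{i,\ell-1}\|_\infty\le4h_{i\ell},\qquad \ell_i=O(\Lambda),\qquad\sum_{i,\ell}\frac1i=O(\Lambda^2).\tag{4}
$$
We apply Lemma 2.6 to the finest approximants $U_i=U_{i\ell_i}$. Since $h_{i\ell_i}<2\delta/i$,
$$
\mathcal E=O(\delta\Lambda^2),\qquad \ln N=O(\Lambda).\tag{5}
$$

In round $t$ the scheme has an input distribution $p_t\in P$ and output weights $q^t_{i\ell}\in K_i$, all determined by earlier rounds. Define the increments
$$
\Delta^t_{i\ell}=\phi(U_{i\ell},q^t_{i\ell})-\phi(U_{i,\ell-1},q^t_{i,\ell-1}),
$$
where the second term is omitted for $\ell=0$. They telescope:
$$
g_t:=\sum_{i,\ell}\Delta^t_{i\ell}=\sum_{i\le M}\phi(U_i,q^t_{i\ell_i}).
$$
The output weights, and a variance parameter $v_{i\ell}$, are chosen by one of two rules.

**Rule A** (for $\theta<k$). Put $v_{i\ell}=w_ih_{i\ell}$ and $q^t_{i\ell}=\langle p_t,U_{i\ell}\rangle$.

**Rule B** (for $\theta\ge k$). Put $v_{i\ell}=h_{i\ell}^2$ and $q^t_{i\ell}=\exp(\lambda^t_i)$, starting from $\lambda_i^1=\ln w_i$. To update, draw $x_t\sim p_t$ and independent Bernoulli variables $\zeta^t_{i\ell}$ with means $\rho_{i\ell}=(ih_{i\ell}/B)^2\le1$. Form
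$$
\hat\gamma_i^t=\frac{\zeta^t_{i0}}{\rho_{i0}}\big(\mathrm e^{\lambda_i^t}-w_i\big)-\sum_{\ell=1}^{\ell_i}\frac{\zeta^t_{i\ell}}{\rho_{i\ell}}\big(U_{i\ell}-U_{i,\ell-1}\big)(x_t),
$$
and let $\lambda_i^{t+1}$ be the projection of $\lambda_i^t-i\delta\,\hat\gamma_i^t$ onto $\ln K_i$.

In both cases set $\pi_{i\ell}=iv_{i\ell}/Z$ with $Z=\sum_{i,\ell}iv_{i\ell}$. Because $\alpha>1$,
$$
1\le Z\le2\sum_iiw_i^2=O(1).
$$

> **Algorithm 1: Multilevel primal-dual scheme**
>
> Let $p_1$ maximize the entropy over $P$.
>
> **For** $t=1,\dots,T$ **do**
>
> **Step 1:** Draw one pair $(i,\ell)\sim\pi$ and compute $\hat g_t=\Delta^t_{i\ell}/\pi_{i\ell}$ on $X$.
>
> **Step 2:** $p_{t+1}=\arg\max_{p\in P}\{\eta\langle p,\hat g_t\rangle-D(p\|p_t)\}$.
>
> **Step 3:** Under Rule B, update $\lambda^t$.
>
> **Return** $\hat C=\frac1T\sum_t\langle p_t,\hat g_t\rangle$ and $\hat p=\frac1T\sum_tp_t$.

Step 1 needs at most two approximants of a single letter. Under Rule A, only the corresponding output weights are computed.

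Rule A is a sampled Blahut–Arimoto iteration with a small step. Rule B has a smaller variance parameter, but spends evaluations on tracking every output letter. The condition $\theta\ge k$ makes this affordable.

Write $\mathbb E_t$ for expectation given the earlier rounds, so that $\mathbb E_t\hat g_t=g_t$. Put $G=\frac1T\sum_t\langle p_t,g_t\rangle$. The next three lemmas hold under both rules and are proved in Appendices A.4–A.6.

**Lemma 4.2.** *$\|\hat g_t\|_\infty=O(\Lambda/\delta)$ and $\mathbb E_t\langle p_t,\hat g_t^2\rangle=O(\Lambda^4)$.*

**Lemma 4.3.** *There is a random variable $R\ge0$ with $G\le J(\hat p)+R$ and $\mathbb ER=O(\delta\Lambda^2)$.*

**Lemma 4.4.** *The expected number of evaluations is $O(\delta^{-\tau_{\rm ran}}\Lambda^3)$.*

**Proposition 4.5.** *Under Assumption 2.1, Algorithm 1 satisfies*
$$
\mathbb E\big[\,|\hat C-C(W)|+C(W)-I(\hat p,W)\,\big]=O(\delta\Lambda^2).\tag{6}
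$$
*Consequently the upper bound in Theorem 2.3(ii) holds.*

*Proof.* Let $p^\star\in P$ maximize $J$. We use the Pythagorean inequality [17, Theorem 11.6.1]: if $p'$ minimizes $D(\cdot\|\tilde p)$ over the closed convex set $P$, then $D(p\|p')\le D(p\|\tilde p)$ for all $p\in P$.

With $\tilde p$ uniform, this gives $D(p^\star\|p_1)\le\ln N$. Step 2 is the same minimization with $\tilde p\propto p_t\mathrm e^{\eta\hat g_t}$, so
$$
D(p^\star\|p_{t+1})\le D(p^\star\|p_t)-\eta\langle p^\star,\hat g_t\rangle+\ln\langle p_t,\mathrm e^{\eta\hat g_t}\rangle .
$$
For small $\delta$, Lemma 4.2 gives $\eta\|\hat g_t\|_\infty\le1$. The last term is then at most $\eta\langle p_t,\hat g_t\rangle+\eta^2\langle p_t,\hat g_t^2\rangle$. Also $\langle p^\star,g_t\rangle\ge J^\star$ by (2). Summing over $t$ and taking expectations yields
$$
\mathbb EG\ge J^\star-\frac{\ln N}{\eta T}-O(\eta\Lambda^4)=J^\star-O(\delta\Lambda^2).
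$$

Set $Y=J^\star+R-G$. By Lemma 4.3,
$$
Y\ge J^\star-J(\hat p)\ge0,\qquad \mathbb EY=O(\delta\Lambda^2),\qquad |G-J^\star|\le Y+R .
$$
Finally, $\hat C-G$ is an average of $T$ martingale differences with second moments $O(\Lambda^4)$. Hence $\mathbb E|\hat C-G|=O(\Lambda^2/\sqrt T)=O(\delta\Lambda^2)$. Together with Lemma 2.6 and (5), this proves (6).

Choose $\delta=c'\varepsilon/\ln^2(1/\varepsilon)$, with $c'$ so small that the expectation in (6) is at most $\varepsilon/6$. Stop the algorithm if its number of evaluations would exceed six times the bound of Lemma 4.4. By two applications of Markov's inequality, it succeeds with probability at least $2/3$. ∎

In the setting of [1], the remaining computation is also cheap.

**Proposition 4.6** (Computational complexity). *Let $d=\beta=1$, and suppose there is no cost constraint. Count evaluations, real arithmetic, exponentials, logarithms and uniform random draws at unit cost. Then Algorithm 1, with the above choice of $\delta$, can be implemented in $\tilde O(\varepsilon^{-2}+\varepsilon^{-1/(1-k)})$ expected operations. For $k\ge1/2$ this is optimal up to logarithmic factors.*

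*Proof.* See Appendix A.7. ∎

## V. Conclusion and Future Work

For smooth channels with a known polynomial tail bound, the exponent of the worst-case evaluation count depends only on $k$ and $d/\beta$. Truncation followed by interpolation is optimal, up to constants, among methods with always valid bounds. A small failure probability strictly lowers the exponent, and Algorithm 1 attains the lowest possible one. The lower bounds concern the whole class and do not restrict algorithms designed for one channel, such as the Poisson channel.

The logarithmic factor in Theorem 2.3(ii) remains undetermined. For Lipschitz channels with $k<1/2$, we do not know whether the operation count can be reduced to the evaluation count. It is also open whether the adaptive evaluations in Rule B are necessary.

## Appendix A: Proofs

### 1. Proofs of Lemmas 2.4 and 2.5

Let $\mu=\langle p,f\rangle$. Jensen's inequality and $f\le w$ give $0\le\operatorname{Ent}_p(f)\le\mu\ln(w/\mu)\le w/\mathrm e$.

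For the second claim, $\operatorname{Ent}_p$ is homogeneous of degree one, so assume $w=1$. On $(0,1]$ the derivative of $y\ln y$ is bounded in absolute value by the decreasing function $1+\ln(1/y)$. Over an interval of length at most $h$, the function $y\ln y$ therefore changes by at most
$$
\int_0^h\big(1+\ln(1/y)\big)\,\mathrm dy=h\big(2+\ln(1/h)\big).
$$
Applying this to both terms of $\operatorname{Ent}_p$ proves Lemma 2.4.

For Lemma 2.5, partition $\mathcal X$ into $u^d$ equal cubes. On each, interpolate $W_i$ by a polynomial of degree $r$ in each variable, using a scaled copy of a fixed grid of $(r+1)^d$ nodes. This operator has bounded norm and reproduces the Taylor polynomial of order $r$, so its error is $O(u^{-\beta})$. Since $h\le B$, some power of two $u=O(h^{-1/\beta})$ makes the error at most $h$. Clip the interpolant to $[0,w_i]$, which does not increase the error, and add $h$. ∎

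### 2. Proof of Lemma 3.1

Letters $2,\dots,2m+1$ have total mass $2m\omega\le\frac14$, and the later letters have total mass below $\frac14$. So all transition probabilities are positive. Assumption 2.1(i) follows from $\frac32\omega\le(2m+1)^{-\alpha}$, $4^{-\alpha i}\le i^{-\alpha}$ and $B\ge1$. Also
$$
R_k\le1+2m\cdot\tfrac32\cdot\tfrac1{8m}+\tfrac14\le2 .
$$

The bumps have disjoint supports. Hence derivatives of $\omega\sum_jz_{ja}\psi_j$ of order $l\le r+1$ are $O(\omega u^l)$. Use the bound of order $r+1$ at distances below $1/u$, and the bound of order $r$ at larger distances. This shows that the derivatives of order $r$ have $\sigma$-Hölder constant $O(\omega u^\beta)=O(c^\beta)$. Assumption 2.1(ii) follows for small $c$.

Let $q$ be the output distribution of $W^0$, which does not depend on the input. For $x$ in cube $j$,
$$
D(W^z(\cdot|x)\|q)=\omega|z_j|\,\chi(\psi_j(x)),\qquad \chi(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y).
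$$
The function $\chi$ is even and increases on $[0,1]$, with $\chi(\frac12)=\kappa$. Since $I(p,W)\le\sup_xD(W(\cdot|x)\|q)$, the capacity is at most $\kappa\omega\max_j|z_j|$.

For a heaviest row $j$, put mass $\frac12$ on a point where $\psi_j=\frac12$ and mass $\frac12$ on a point where $\psi_j=-\frac12$. This input has output distribution exactly $q$, so it attains the bound. ∎

### 3. Proof of Lemma 3.2

Under $\mathbb P_0$, let the rows be independent and uniform among vectors of weight $m/2$. Under $\mathbb P_j$, give row $j$ weight $m/2+\nu$ instead. We may assume that no entry is read twice.

Put $t_0=m^2/(400\nu^2)\le m/400$, and suppose the algorithm always reads fewer than $nt_0/10$ entries. Then some row $j$ receives fewer than $t_0/10$ reads in expectation under $\mathbb P_0$. Modify the algorithm to stop and announce the larger value just before read number $\lfloor t_0\rfloor+1$ in that row. It now announces the larger value with probability at most $\frac13+\frac1{10}$ under $\mathbb P_0$, and at least $\frac23$ under $\mathbb P_j$. The two laws of its transcript, including its seed, are thus at total variation distance at least $7/30$.

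Reads outside row $j$ have the same conditional law under both measures. Suppose $t\le m/4$ entries of row $j$ have been read, with $y$ ones among them. Under $\mathbb P_0$ the next entry is one with probability
$$
a=\frac{m/2-y}{m-t}\in\Big[\frac13,\frac23\Big].
$$
Under $\mathbb P_j$ the probability is $a'=a+\nu/(m-t)$. The conditional relative entropy of the second law with respect to the first is at most
$$
\frac{(a'-a)^2}{a(1-a)}\le\frac{8\nu^2}{m^2}.
$$
By the chain rule, the transcripts have relative entropy at most $8t_0\nu^2/m^2=1/50$. Pinsker's inequality bounds their total variation distance by $1/10$, a contradiction. ∎

### 4. Proof of Lemma 4.2

Fix $(i,\ell)$ and abbreviate $h=h_{i\ell}$, $v=v_{i\ell}$, $\Delta=\Delta^t_{i\ell}$. We claim
$$
\|\Delta\|_\infty=O(\Lambda v/h),\qquad\langle p_t,|\Delta|\rangle=O(\Lambda h).\tag{7}
$$
On $K_i\times K_i$ we have $\phi=O(\Lambda w_i)$ and $|\partial_a\phi(a,b)|=|\ln(a/b)|=O(\Lambda)$. The first bound proves (7) for $\ell=0$, where $h=v/h=w_i$. The second, together with (4), proves (7) for $\ell\ge1$ under Rule B.

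Under Rule A with $\ell\ge1$, write
$$
a=U_{i,\ell-1}(x),\quad a'=U_{i\ell}(x),\quad b=\langle p_t,U_{i,\ell-1}\rangle,\quad b'=\langle p_t,U_{i\ell}\rangle .
$$
Then $|a-a'|\le4h$, $|b-b'|\le4h$ and $b,b'\ge h$. It follows that $b\wedge b'\ge b/5$ and $|\ln(b/b')|\le20h/b$. Therefore
$$
|\Delta(x)|\le|\phi(a',b')-\phi(a,b')|+|b-b'|+a\,|\ln(b/b')|\le O(\Lambda h)+20h\,\frac ab .
$$
The last term is at most $40w_i$ everywhere, and its mean under $p_t$ is exactly $20h$. This proves (7).

Since $\pi_{i\ell}=\Theta(iv)$ and $ih\ge\delta$, we obtain $\|\Delta\|_\infty/\pi_{i\ell}=O(\Lambda/\delta)$. Multiplying the two bounds in (7) and using (4),
$$
\mathbb E_t\langle p_t,\hat g_t^2\rangle=\sum_{i,\ell}\frac{\langle p_t,(\Delta^t_{i\ell})^2\rangle}{\pi_{i\ell}}=O\Big(\Lambda^2\sum_{i,\ell}\frac1i\Big)=O(\Lambda^4).\qquad∎
$$

### 5. Proof of Lemma 4.3

Under Rule A, (2) gives $\langle p_t,g_t\rangle=J(p_t)$. Since $J$ is concave, we may take $R=0$.

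Under Rule B, fix $i$ and drop it from $\lambda_i^t$ and $\hat\gamma_i^t$. The function $F_t(\lambda)=\langle p_t,\phi(U_i,\mathrm e^\lambda)\rangle$ is convex, and
$$
\gamma^t:=F_t'(\lambda^t)=\mathrm e^{\lambda^t}-\langle p_t,U_i\rangle=\mathbb E_t\hat\gamma^t .
$$
Given the past and $x_t$, the mean of $\hat\gamma^t$ has absolute value at most $2w_i\le2B/i$. Its variance is at most
$$
\sum_\ell16h_{i\ell}^2/\rho_{i\ell}=16B^2(\ell_i+1)/i^2 .
$$
Hence $\mathbb E_t(\hat\gamma^t)^2=O(\Lambda/i^2)$.

Let $\bar\lambda=\ln\langle\hat p,U_i\rangle\in\ln K_i$. By (2), $\frac1T\sum_tF_t(\bar\lambda)=\operatorname{Ent}_{\hat p}(U_i)$. Let $H=O(\Lambda)$ be the length of $\ln K_i$. Projection does not increase the distance to $\bar\lambda$, so
$$
\hat\gamma^t(\lambda^t-\bar\lambda)\le\frac{(\lambda^t-\bar\lambda)^2-(\lambda^{t+1}-\bar\lambda)^2}{2i\delta}+\frac{i\delta}2(\hat\gamma^t)^2 .
$$
Put $\xi_t=\gamma^t-\hat\gamma^t$. Convexity and summation give, on every sample path,
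$$
\sum_t\big[F_t(\lambda^t)-F_t(\bar\lambda)\big]\le\frac{H^2}{2i\delta}+\frac{i\delta}2\sum_t(\hat\gamma^t)^2+\Big|\sum_t\xi_t(\lambda^t-\lambda^1)\Big|+H\Big|\sum_t\xi_t\Big| .
$$
Call the right side $TR^{(i)}$. It is nonnegative and no longer involves the random point $\bar\lambda$. Both sums inside absolute values are sums of martingale differences, so each of the last two terms has expectation $O(H\sqrt{T\Lambda}/i)$. With $T=\Theta(\Lambda/\delta^2)$, all four terms contribute $O(\delta\Lambda/i)$ to $\mathbb ER^{(i)}$. The lemma follows with $R=\sum_{i\le M}R^{(i)}$. ∎

### 6. Proof of Lemma 4.4

Write $h=h_{i\ell}$ and $v=v_{i\ell}$. Since evaluations are stored, the pair $(i,\ell)$ causes at most $O(h^{-\theta})$ of them during the whole run. Step 1 selects this pair at least once with probability at most $1\wedge T\pi_{i\ell}$. Under Rule B, each event $\zeta^t_{i\ell}=1$ causes $O(1)$ evaluations.

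The expected cost of the pair is therefore $O(\Lambda\Phi/i)$ in Step 1 and $O(\Lambda\Psi/i)$ in Step 3, where
$$
\Phi=ih^{-\theta}\Big(1\wedge\frac{iv}{\delta^2}\Big),\qquad\Psi=ih^{-\theta}\wedge\frac{i^3h^2}{\delta^2}.
$$
Put $m_0=\delta^{-2/(2\alpha-1)}$ and $m_1=\delta^{-1/(\alpha-1)}$. Then $m_0\le m_1$, and
$$
Q:=m_0^{1+\alpha\theta}\vee m_1^{\alpha\theta}=\delta^{-\tau_{\rm ran}} .
$$
By (4), it suffices to show $\Phi=O(Q)$, and also $\Psi=O(Q)$ under Rule B.

Replacing $h$ by $h\wedge i^{-\alpha}$ and $w_i$ by $i^{-\alpha}$ changes these quantities by bounded factors. We may thus take $B=1$ and consider the region
$$
1\le i\le m_1,\qquad\delta/i\le h\le i^{-\alpha}.
$$

*Rule A.* Here $\alpha\theta<1$, so $\theta<1$. We have $\Phi=ih^{-\theta}(1\wedge y)$ with $y=i^{1-\alpha}h/\delta^2$. For $i\le m_0$, the inequality $1\wedge y\le y^\theta$ gives
$$
\Phi\le i^{1-(\alpha-1)\theta}\delta^{-2\theta}\le m_0^{1+\alpha\theta}.
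$$
For $m_0\le i\le m_1$, the inequalities $1\wedge y\le y$ and $h\le i^{-\alpha}$ give
$$
\Phi\le i^{2-2\alpha+\alpha\theta}\delta^{-2}.
$$
This bound is monotone in $i$, and its endpoint values are $m_0^{1+\alpha\theta}$ and $m_1^{\alpha\theta}$.

*Rule B.* Here $\alpha\theta\ge1$. Consider the following points $(i,h)$:
$$
V_1=(1,1),\quad V_2=(1,\delta),\quad V_3=(m_0,m_0^{-\alpha}),\quad V_4=(m_1,m_1^{-\alpha}).
$$
In the coordinates $(\ln i,\ln h)$, the region is the union of the triangles $V_1V_2V_3$ and $V_2V_3V_4$. On each triangle, a monomial in $i$ and $h$ is largest at a vertex.

| Triangle | Bound | Values at the vertices |
|---|---|---|
| $V_1V_2V_3$ | $\Phi,\Psi\le ih^{-\theta}$ | $1,\ \delta^{-\theta},\ m_0^{1+\alpha\theta}$ |
| $V_2V_3V_4$ | $\Phi\le i^2h^{2-\theta}/\delta^2$ | $\delta^{-\theta},\ m_0^{1+\alpha\theta},\ m_1^{\alpha\theta}$ |
| $V_2V_3V_4$ | $\Psi\le i^3h^2/\delta^2$ | $1,\ m_0^2,\ m_1$ |

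Every listed value is at most $Q$, because $\delta^{-\theta}=m_1^{(\alpha-1)\theta}$ and $\alpha\theta\ge1$. ∎

### 7. Proof of Proposition 4.6

Rule B applies, and the approximants of Appendix A.1 are constant on dyadic intervals. Let $X$ consist of the midpoints of a sufficiently fine dyadic partition that refines all of them. Then $N=O(M/\delta)$. Step 2 becomes $p_{t+1}\propto p_t\mathrm e^{\eta\hat g_t}$.

Represent the unnormalized weights in the binary tree of dyadic intervals. Each node holds a multiplier, and the weight of a leaf is the product of the multipliers on its path from the root. Each node also holds a subtotal. At a leaf this is its multiplier. At an inner node it is its multiplier times the sum of its children's subtotals. Initialization costs $O(N)$, and sampling $x_t$ by descending the tree costs $O(\Lambda)$.

If Step 1 selects $(i,\ell)$, then $\hat g_t$ is constant on the $O(1/h_{i\ell})$ intervals of one depth. We update the multipliers at that depth and recompute the subtotals from there up to the root. This costs $O(1/h_{i\ell})$, as does computing $\langle p_t,\hat g_t\rangle$. The expected total is of order
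$$
T\sum_{i,\ell}\frac{\pi_{i\ell}}{h_{i\ell}}=O\Big(T\sum_{i\le M}iw_i\Big)=\tilde O\big(\delta^{-2}(1+M^{2-\alpha})\big)=\tilde O\big(\delta^{-2}+\delta^{-1/(1-k)}\big).
$$

The coordinate $\lambda_i$ changes only when some $\zeta^t_{i\ell}$ equals one. We generate these events by geometric waiting times. Their expected number is $T\sum_{i,\ell}\rho_{i\ell}=O(T\sum_{i\le M}iw_i)$, which obeys the same bound. The table for $\pi$ has size $O(M\Lambda)$, and sampling from it or retrieving a stored evaluation costs $O(\Lambda)$. Since $M/\delta=O(\delta^{-1/(1-k)})$, the operation count follows.

For $k\ge1/2$ we have $2\le1/(1-k)=\tau_{\rm ran}$, so the count matches Proposition 3.3 up to logarithms. ∎
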